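# A short proof of the irregular sampling theorem for band-limited functions in Dirichlet spaces and on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Petrushev showed that band-limited functions can be recovered from sufficiently dense irregular samples by an iteration that converges geometrically in the uniform norm. Their setting is a doubling space with a Gaussian, Hölder continuous heat kernel, a product rule for band-limited functions, and a regular positive cubature formula. We give a short proof of their theorem directly from the heat kernel bounds at a single time. It needs no pointwise localization of needlet kernels, no wave equation and no nets. On the sphere, one argument covers both their exact algorithm and their truncated algorithm, the latter under a bound on the discarded kernel values.

## 1. Introduction

This note is concerned with the following question.

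**Problem.** Recover a function $f$ of bandwidth $N$ on a metric measure space $\mathcal M$, with error measured in the uniform norm, from its values on an irregular set $Y\subset\mathcal M$.

The solution of Ivanov and Petrushev [8] uses two operators. The first, $\mathcal E_{\mathcal A}$, extends the samples to a piecewise constant function. The second,

$$\Phi_Ng(x)=\sum_{\xi\in\mathcal X}w_\xi\mathcal K_N(x,\xi)g(\xi),\tag{1.1}$$

is obtained by applying a cubature formula to the kernel $\mathcal K_N$ of a smooth spectral cutoff $\varphi(N^{-1}\sqrt L)$. Put $\mathcal R=(\mathcal I-\mathcal E_{\mathcal A})\Phi_N$. Their general theorem [8, Theorem 2.1] holds under the assumptions listed in §§2.1–2.2 below. It says that $\sum_k\mathcal R^k\mathcal E_{\mathcal A}f$ converges geometrically to $f$ once the sampling cells have radius at most $c_\diamond/N$.

The substance of the theorem is that $c_\diamond$ does not depend on $N$. In [8] this rests on two results.

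1. The first is a pointwise localization and Hölder estimate for $\mathcal K_N$, quoted from [9]. It is obtained there from a Phragmén–Lindelöf argument, the Davies–Gaffney estimate, finite propagation speed, and approximation by band-limited multipliers. The earlier proof in [2] uses Gaussian bounds for complex time.
2. The second is a lemma that sums this estimate over $\mathcal X$, proved with maximal nets and a packing argument.

We use neither. Our idea is to write

$$\varphi(N^{-1}\sqrt L)=P\,F(P)\,P,\qquad P=e^{-L/N^2},\tag{1.2}$$

with $F$ smooth and periodic. One outer factor absorbs the difference between two nearby points, and the other absorbs the sum over the nodes. For the middle factor only an $L^1$ bound is then needed, and this follows from the exponential series and the Cauchy–Schwarz inequality. The resulting proof gives the theorem for every sampling density allowed in [8]. It does not use the Markov and non-collapsing conditions assumed there.

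The individual devices are known. The iteration goes back to Feichtinger and Gröchenig [4], and Nashed and Sun [10] control such iterations by the integrated oscillation of a kernel. The method of Lemma 2.1 is due to Dixmier [3]. It was applied to heat operators by Hebisch [6]; see [1] for later developments. Heat operators are factored out of multipliers in [2, 9] to bound kernels, and by Imekraz and Ouhabaz [7] to prove Bernstein inequalities. Cubature measures are compared with the underlying measure in [5]. Our contribution is to combine these devices through (1.2) so that the discrete operator (1.1) is estimated directly.

Section 2 contains the proof of the general theorem. Section 3 treats the spherical theorems [8, Theorems 4.1 and 4.2]. We prove the second under its pointwise hypothesis on the kernel. Its alternative integral hypothesis, which [8] justifies only approximately, is not covered; see Remark 3.1.

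Throughout, $\|\cdot\|_\infty$ is the supremum norm, and operator norms refer to the space of bounded functions. The letter $c$ stands for positive constants that may change from line to line. They depend only on the cutoff function and on $c_0,C^\star,c^\star,c_1,c_2$ below, and never on $N$ or $Y$.

## 2. Irregular sampling in Dirichlet spaces

### 2.1. The setting

Let $(\mathcal M,\rho)$ be a locally compact metric space with a Radon measure $\mu$. The open balls $B(x,r)$ have finite positive measure, and $\mu$ is doubling: with $d=\log_2c_0$,

$$\mu(B(x,\lambda r))\le c_0\lambda^d\mu(B(x,r)),\qquad \lambda\ge1.\tag{2.1}$$

Let $L$ be a non-negative self-adjoint operator on $L^2(\mu)$ which, as in [2, 9], preserves real-valued functions. We assume that $e^{-tL}$ has a kernel $p_t$, which is then real and symmetric. For some $\beta>0$ and all $0<t\le1$, it satisfies

$$|p_t(x,y)|\le G_t(x,y):=\frac{C^\star\exp\{-c^\star\rho^2(x,y)/t\}}{\sqrt{\mu(B(x,\sqrt t))\,\mu(B(y,\sqrt t))}},\tag{2.2}$$

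$$|p_t(x,y)-p_t(x,y')|\le\Big(\frac{\rho(y,y')}{\sqrt t}\Big)^\beta G_t(x,y)\qquad\text{if }\rho(y,y')\le\sqrt t.\tag{2.3}$$

### 2.2. Spectral spaces and cubature

For $\lambda>0$, the space $\Sigma_\lambda$ consists of the bounded continuous $f$ such that $\phi(\sqrt L)f=f$ whenever $\phi\in C_0^\infty(\mathbb R_+)$ equals $1$ on $[0,\lambda]$. Here $\phi(\sqrt L)$ acts through its continuous kernel, which is constructed and shown to be integrable in §2.3. As in [8], we assume the polynomial property

$$\Sigma_\lambda\cdot\Sigma_{\lambda'}\subset\Sigma_{\lambda+\lambda'}.\tag{2.4}$$

Fix $N\ge1$ and $\tau>0$. Let $\varphi\in C^\infty(\mathbb R_+)$ satisfy

$$0\le\varphi\le1,\qquad\varphi=1\text{ on }[0,1],\qquad\varphi=0\text{ on }[1+\tau,\infty).\tag{2.5}$$

We are given an at most countable set $\mathcal X\subset\mathcal M$ and weights $w_\xi>0$ such that

$$\int_{\mathcal M}g\,d\mu=\sum_{\xi\in\mathcal X}w_\xi g(\xi)\qquad\text{for all integrable }g\in\Sigma_{(2+\tau)N}.\tag{2.6}$$

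We are also given a measurable partition $\{\mathcal D_\xi\}_{\xi\in\mathcal X}$ of $\mathcal M$ with

$$\mathcal D_\xi\subset B(\xi,c_1/N),\qquad w_\xi\le c_2\,\mu(\mathcal D_\xi).\tag{2.7}$$

### 2.3. The reproducing kernel

Write

$$\rho_N:=N\rho,\qquad V(x):=\mu(B(x,1/N)),\qquad H_x(y):=\frac{e^{-2\rho_N(x,y)}}{V(x)},$$

and put $P:=e^{-L/N^2}$ and $p_x:=p_{N^{-2}}(\cdot,x)$.

By (2.1), $V(x)\le c_0(1+\rho_N(x,y))^dV(y)$. Hence $G_{N^{-2}}(x,y)\le cH_x(y)$. Since $G_t$ is symmetric, (2.2) and (2.3) give

$$|p_x(y)|\le c\min\{H_x(y),H_y(x)\},\qquad |p_x-p_{x'}|\le c\,\rho_N(x,x')^\beta H_x\quad\text{if }\rho_N(x,x')\le1.\tag{2.8}$$

Only one integral has to be estimated. By Fubini's theorem and (2.1),

$$\int_{\mathcal M}\frac{e^{-\rho_N(x,y)}}{V(x)}\,d\mu(y)=\int_0^\infty e^{-r}\,\frac{\mu(B(x,r/N))}{V(x)}\,dr\le c_0\int_0^\infty e^{-r}(1+r)^d\,dr=:J.\tag{2.9}$$

In particular $\|H_x\|_2^2\le J/V(x)$, so $x\mapsto p_x$ is continuous into $L^2$. Write $\langle g,h\rangle:=\int gh\,d\mu$. For $g\in L^2$ we always take the continuous representative $Pg(x)=\langle g,p_x\rangle$.

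The following lemma is the key step.

**Lemma 2.1.** *Let $F$ be smooth and $2\pi$-periodic. If $h$ is measurable and $|h|\le H_x$ for some $x\in\mathcal M$, then $\|F(P)h\|_1\le c$, where $c$ depends only on $F,c_0,C^\star,c^\star$.*

*Proof.* Let $\|g\|_*:=\int|g(y)|e^{\rho_N(x,y)}d\mu(y)$. By (2.9), $\|h\|_*\le J$. By (2.8), the triangle inequality and (2.9), for $g\in L^2$,

$$\|Pg\|_*\le c\int|g(u)|e^{\rho_N(x,u)}\int H_u(y)e^{\rho_N(u,y)}\,d\mu(y)\,d\mu(u)\le a\|g\|_*,\qquad a:=cJ.$$

For $k\in\mathbb Z$, the exponential series and the unitarity of $e^{ikP}$ therefore give, respectively,

$$\|e^{ikP}h\|_*\le Je^{a|k|},\qquad\|e^{ikP}h\|_2^2=\|h\|_2^2\le J/V(x).$$

Put $r:=1+a|k|$. We use the first bound outside $B(x,r/N)$, and the second, with Cauchy–Schwarz, inside:

$$\|e^{ikP}h\|_1\le e^{-r}Je^{a|k|}+\big(c_0r^dV(x)\big)^{1/2}\big(J/V(x)\big)^{1/2}\le c(1+|k|)^{d/2}.$$

Finally, $F(P)=\sum_k\hat F(k)e^{ikP}$ on $L^2$, and $\sum_k|\hat F(k)|(1+|k|)^{d/2}<\infty$. $\square$

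The function $s^{-2}\varphi(\sqrt{-\ln s})$, $0<s\le1$, vanishes near $0$ and equals $s^{-2}$ near $1$. It thus extends to a smooth real $2\pi$-periodic function $F$, and (1.2) holds by the spectral theorem. Define

$$\mathcal K_N(x,y):=\langle F(P)p_x,p_y\rangle,\qquad\text{that is,}\qquad\mathcal K_N(x,\cdot)=PF(P)p_x.\tag{2.10}$$

This function is symmetric and continuous. For $g\in L^2$,

$$\langle\mathcal K_N(x,\cdot),g\rangle=\langle p_x,F(P)Pg\rangle=\varphi(N^{-1}\sqrt L)g(x).$$

So $\mathcal K_N$ is the continuous kernel of $\varphi(N^{-1}\sqrt L)$, and we use it in (1.1). Taken with $N=1$, this construction and the $\mu$-part of (2.11) below apply equally to every $\phi$ in the definition of $\Sigma_\lambda$.

**Lemma 2.2.** *Let $\nu:=\mu+\sum_{\xi\in\mathcal X}w_\xi\delta_\xi$, where $\delta_\xi$ is the unit mass at $\xi$. If $\rho_N(x,x')\le1$, then*

$$\int|\mathcal K_N(x,\cdot)|\,d\nu\le c,\qquad\int|\mathcal K_N(x,\cdot)-\mathcal K_N(x',\cdot)|\,d\nu\le c\,\rho_N(x,x')^\beta.\tag{2.11}$$

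*Moreover, $\Phi_Nf=f$ for all $f\in\Sigma_N$.*

*Proof.* By (2.7), $w_\xi H_u(\xi)\le c_2e^{2c_1}\int_{\mathcal D_\xi}H_u\,d\mu$. Summing over $\xi$ and using (2.9), we get $\int H_u\,d\nu\le c$. Hence, by (2.8),

$$\int|Pg|\,d\nu\le c\int|g(u)|\int H_u\,d\nu\;d\mu(u)\le c\|g\|_1,\qquad g\in L^2.$$

Apply this to $g=F(P)p_x$ and to $g=F(P)(p_x-p_{x'})$. By (2.8) and Lemma 2.1, their $L^1$ norms are at most $c$ and $c\rho_N(x,x')^\beta$. This proves (2.11).

The continuous function $\mathcal K_N(x,\cdot)$ is bounded, because

$$|\mathcal K_N(x,y)|\le\|p_x\|_\infty\|F(P)p_y\|_1\le c/V(x).$$

As a function of $\sqrt L$, the operator $PF(P)$ has the multiplier $e^{\lambda^2/N^2}\varphi(\lambda/N)$, which vanishes for $\lambda\ge(1+\tau)N$. So (2.10) shows that $\mathcal K_N(x,\cdot)\in\Sigma_{(1+\tau)N}$. For $f\in\Sigma_N$, the product $\mathcal K_N(x,\cdot)f$ is integrable by (2.11) and lies in $\Sigma_{(2+\tau)N}$ by (2.4). Then (2.6) yields

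$$\Phi_Nf(x)=\int\mathcal K_N(x,\cdot)f\,d\mu=\varphi(N^{-1}\sqrt L)f(x)=f(x).\qquad\square$$

### 2.4. The sampling theorem

Let $\mathcal A=\{A_y\}_{y\in Y}$ be a measurable partition of $\mathcal M$, and let $y_x$ be the index of the cell containing $x$. Set

$$\mathcal E_{\mathcal A}g(x):=g(y_x),\qquad d(\mathcal A):=\sup_{x\in\mathcal M}\rho(x,y_x).\tag{2.12}$$

Let $\Lambda$ be the smallest constant for which

$$\sum_{\xi\in\mathcal X}w_\xi|\mathcal K_N(x,\xi)-\mathcal K_N(x',\xi)|\le\Lambda\,\rho_N(x,x')^\beta\qquad\text{whenever }\rho_N(x,x')\le1.\tag{2.13}$$

**Theorem 2.1.** *Under the assumptions of §§2.1–2.2, $\Lambda\le c$ with $c$ independent of $N$. Let $0<q<1$ and suppose that*

$$Nd(\mathcal A)\le1,\qquad\Lambda\,\big(Nd(\mathcal A)\big)^\beta\le q.\tag{2.14}$$

*In particular, $d(\mathcal A)\le\min\{1,(q/c)^{1/\beta}\}N^{-1}$ suffices. Put $\mathcal R:=(\mathcal I-\mathcal E_{\mathcal A})\Phi_N$. Then every $f\in\Sigma_N$ is the sum of the uniformly convergent series $\sum_{k\ge0}\mathcal R^k\mathcal E_{\mathcal A}f$, and*

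$$\Big\|f-\sum_{k=0}^{n-1}\mathcal R^k\mathcal E_{\mathcal A}f\Big\|_\infty\le q^n\|f\|_\infty,\qquad n\ge1.\tag{2.15}$$

*Proof.* By Lemma 2.2, $\Phi_N$ is bounded and $\Lambda\le c$. Since $\mathcal Rg(x)=\Phi_Ng(x)-\Phi_Ng(y_x)$, conditions (2.13) and (2.14) give $\|\mathcal R\|\le q$. For $f\in\Sigma_N$ we have $\Phi_Nf=f$, and so $\mathcal E_{\mathcal A}f=f-\mathcal Rf$. Now (2.15) follows from

$$\sum_{k=0}^{n-1}\mathcal R^k(f-\mathcal Rf)=f-\mathcal R^nf.\qquad\square\tag{2.16}$$

**Remark 2.1.** Theorem 2.1 contains [8, Theorem 2.1], including its constant. The hypothesis there is $Nd(\mathcal A)\le\min\{1,(q/(c'_\sigma\bar c_\sigma))^{1/\beta}\}$, where $\sigma>d$ and $c'_\sigma,\bar c_\sigma$ are constants such that, for $\rho_N(x,x')\le1$,

$$|\mathcal K_N(x,y)-\mathcal K_N(x',y)|\le\frac{c'_\sigma\,\rho_N(x,x')^\beta}{V(y)(1+\rho_N(x,y))^\sigma},\qquad\sum_{\xi\in\mathcal X}\frac{w_\xi}{V(\xi)(1+\rho_N(x,\xi))^\sigma}\le\bar c_\sigma.$$

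Any such pair satisfies $\Lambda\le c'_\sigma\bar c_\sigma$, so that hypothesis implies (2.14).

**Remark 2.2.** Nets are unnecessary even if one prefers to quote the pointwise estimate from [9]. Let $r\ge1$ and $B:=B(x,(r+c_1)/N)$. If $\rho_N(x,\xi)<r$, then $\mathcal D_\xi\subset B\subset B(\xi,(2r+c_1)/N)$. Hence

$$\sum_{\rho_N(x,\xi)<r}\frac{w_\xi}{V(\xi)}\le c_0c_2(2r+c_1)^d\sum_{\rho_N(x,\xi)<r}\frac{\mu(\mathcal D_\xi)}{\mu(B)}\le c\,r^d.$$

Taking $r=2^j$ and summing over dyadic shells shows that $\bar c_\sigma$ exists for every $\sigma>d$. This is [8, Lemma 2.1].

## 3. Irregular sampling on the sphere

### 3.1. Exact and approximate reconstruction

Let $\rho$ be the geodesic distance on $\mathbb S^2$, let $\Pi_N$ be the space of spherical polynomials of degree at most $N$, and put $N_\tau:=\lceil(1+\tau)N\rceil-1$. Let $Y\subset\mathbb S^2$ be finite, with $\mathcal A$, $\mathcal E_{\mathcal A}$ and $d(\mathcal A)$ as in (2.12).

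Here the role of (2.13) is played by Bernstein's inequality [11, Chapter X, §3]: a trigonometric polynomial $t$ of degree at most $n$ satisfies $\|t'\|_\infty\le n\|t\|_\infty$. Restricting to a great circle, as in [8], we obtain

$$|g(x)-g(y)|\le N_\tau\,\rho(x,y)\|g\|_\infty,\qquad g\in\Pi_{N_\tau}.\tag{3.1}$$

**Theorem 3.1.** *Let $\mathcal U_1,\dots,\mathcal U_m$ be a partition of $\mathbb S^2$. For each $j$, let $\Phi^{(j)}$ and $\Psi^{(j)}$ be linear operators on the bounded functions. Assume that $\Phi^{(j)}$ has range in $\Pi_{N_\tau}$ and fixes every element of $\Pi_N$, and that*

$$\|\Phi^{(j)}\|\le\kappa,\qquad\|\Phi^{(j)}-\Psi^{(j)}\|\le\varepsilon,\qquad q:=d(\mathcal A)N_\tau\kappa+2\varepsilon<1.$$

*Define $\mathcal Rg:=(\mathcal I-\mathcal E_{\mathcal A})\Psi^{(j)}g$ on $\mathcal U_j$. Then $\sum_{k\ge0}\mathcal R^k\mathcal E_{\mathcal A}f$ converges uniformly for every function $f$ on $Y$. For $f\in\Pi_N$,*

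$$\Big\|f-\sum_{k=0}^{n-1}\mathcal R^k\mathcal E_{\mathcal A}f\Big\|_\infty\le\Big(q^n+\frac{2\varepsilon}{1-q}\Big)\|f\|_\infty,\qquad n\ge1.\tag{3.2}$$

*Proof.* Define $\mathcal R_0$ like $\mathcal R$, with $\Phi^{(j)}$ in place of $\Psi^{(j)}$. Then $\|\mathcal R-\mathcal R_0\|\le2\varepsilon$, and $\|\mathcal R_0\|\le d(\mathcal A)N_\tau\kappa$ by (3.1). Thus $\|\mathcal R\|\le q$, and the series converges. For $f\in\Pi_N$,

$$\mathcal E_{\mathcal A}f=f-\mathcal R_0f=(f-\mathcal Rf)+(\mathcal R-\mathcal R_0)f.$$

Apply $\sum_{k<n}\mathcal R^k$ and use (2.16). $\square$

The case $m=1$, $\Psi^{(1)}=\Phi^{(1)}$, $\varepsilon=0$ is [8, Theorem 4.1].

### 3.2. Truncated needlet operators

Let $\varphi$ be continuous and satisfy (2.5). With $P_\ell$ denoting the Legendre polynomials, put

$$\mathcal K_N(u):=\sum_{\ell\ge0}\varphi(\ell/N)(2\ell+1)P_\ell(u).$$

Let $\mathcal X$ be the finite node set of a cubature formula for the normalized surface measure, with weights $w_\xi\ge0$, that is exact on $\Pi_{N+N_\tau}$. Define $\Phi_N$ by (1.1) with the kernel $\mathcal K_N(x\cdot\xi)$. Let $\Phi_{N,\delta}$ be the same sum restricted to $\rho(x,\xi)\le\delta$. Let $\tilde\Phi_N$ and $\tilde\Phi_{N,\delta}$ be the corresponding operators for a rotated copy of the cubature formula. Finally, let $\mathcal U_1$ be the belt of co-latitudes in $[\pi/4,3\pi/4]$, and let $\mathcal U_2$ be its complement.

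**Corollary 3.2** ([8, Theorem 4.2], under its pointwise hypothesis). *Suppose that $|\mathcal K_N(\cos\theta)|\le\varepsilon$ for $\delta\le\theta\le\pi$, and that $q:=d(\mathcal A)N_\tau\|\Phi_N\|+2\varepsilon<1$. Then the conclusions of Theorem 3.1 hold with $\Psi^{(1)}=\Phi_{N,\delta}$ and $\Psi^{(2)}=\tilde\Phi_{N,\delta}$.*

*Proof.* Take $\Phi^{(1)}=\Phi_N$ and $\Phi^{(2)}=\tilde\Phi_N$. By rotation invariance it suffices to check the hypotheses for $j=1$. Clearly $\Phi_N$ has range in $\Pi_{N_\tau}$. It fixes $\Pi_N$, because the cubature formula is exact and $(2\ell+1)P_\ell(x\cdot y)$ is the kernel of the projection onto the harmonics of degree $\ell$. Since $\sum_\xi w_\xi=1$,

$$\|\Phi_N-\Phi_{N,\delta}\|\le\sup_x\sum_{\rho(x,\xi)>\delta}w_\xi|\mathcal K_N(x\cdot\xi)|\le\varepsilon.\qquad\square\tag{3.3}$$

**Remark 3.1.** The pointwise hypothesis enters only through the last inequality in (3.3), which may be assumed instead. In [8, Theorem 4.2] the condition

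$$\frac12\int_{-1}^{\cos\delta}|\mathcal K_N(u)|\,du=\varepsilon$$

is offered as an alternative. However, [8, §3.3] notes that it gives the required bound on $\Phi_N-\Phi_{N,\delta}$ only approximately. We do not prove this variant, and in the full stated range $0<\delta<\pi$ it is false.

To see this, take $N=\tau=1$, so that $\mathcal K_1(u)=1+3u$. Take a Gaussian product grid with a node $\xi_0$ on the equator, and let $Y$ contain no antipode of a node. For $f\equiv1$ and $\delta$ near $\pi$, we have $\mathcal Rf(-\xi_0)=2w_{\xi_0}$. So for $n=2$ the left side of (3.2) is at least $2w_{\xi_0}$. As $\delta\to\pi$, the right side tends to $(d(\mathcal A)\|\Phi_1\|)^2$, which is smaller when $d(\mathcal A)$ is small.

This example lies outside the range $\delta+d(\mathcal A)<\pi/4$ that [8] adopts when constructing its node sets. Within that range we leave the integral variant undecided.
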